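\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Minimax optimality of the moment estimator of the fractional
Ornstein--Uhlenbeck model under fixed step size observations with unrecorded gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
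\maketitle

\begin{abstract}
The process $\dif X_t=-\theta X_t\,\dif t+\sigma\,\dif B^H_t$ is sampled on a grid with a fixed step $h$. We are given $n$ values in their true order, but at up to $\varepsilon n$ unknown places an unknown and arbitrary number of grid points has been skipped. Here $\varepsilon>0$ is fixed and may be as small as we like. For known $\sigma$ and known $H<\frac34$, we prove that the moment estimator of $\theta$ is asymptotically minimax for the quadratic risk among all estimators, with the exact constant. For $H\ge\frac34$, no estimator is uniformly $\sqrt n$-consistent. If $\theta$, $H$ and $\sigma$ are all unknown, none of them can be estimated uniformly at the rate $\sqrt n$. In contrast, with $o(\sqrt n)$ gaps and known $H,\sigma$, a finite and strictly smaller variance is locally attainable for every $H$. The minimax theorem extends to a class of Gaussian noises containing the sub-fractional Brownian motion, and for $H<\frac34$ we give a Berry--Ess\'een bound that is uniform over all patterns of gaps. The key step shows that, for $H\neq\frac12$, distinct dilations of the stationary covariance function satisfy no analytic relation at infinity.
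\end{abstract}

\noindent\emph{Keywords:} Fractional Ornstein--Uhlenbeck process; moment estimator; unknown sampling times; minimax risk; mixture model; Stokes phenomenon; Berry--Ess\'een bound.

\smallskip
\noindent\emph{AMS Subject Classification:} 62M09, 62C20, 60G22, 60F05.

\section{Introduction and main results}\label{sec1}

Let $B^H$ be a fractional Brownian motion (fBm) with Hurst index $H\in(0,1)$, and consider
\begin{equation}\label{fou}
\dif X_t=-\theta X_t\,\dif t+\sigma\,\dif B^H_t,\qquad X_0=0,
\end{equation}
where $\theta,\sigma>0$. We write $\rho$ for the covariance function of the stationary solution and
$a=\rho(0)=\sigma^2H\Gamma(2H)\theta^{-2H}$ for its variance. When $H$ and $\sigma$ are known, the moment estimator based on observed values $x_1,\dots,x_n$ is
\begin{equation}\label{est}
\hat\theta_n=\Big(\frac{B_n}{\sigma^2H\Gamma(2H)}\Big)^{-\frac1{2H}},\qquad B_n=\frac1n\sum_{j=1}^nx_j^2 .
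\end{equation}
Its continuous time version is studied in \cite{HN,HNZ}. Haress and Hu \cite{HH} treat observations $x_j=X_{jh}$ with a fixed step $h$, and use further moments to estimate all three parameters. In that setting Tang, Li, Yang, Yi and Chen \cite{TLYYC} prove, for $H<\frac34$, that the Kolmogorov distance between $\sqrt n(\hat\theta_n-\theta)$ and $N(0,\sigma_1^2)$ is $O(n^{-1/2}\vee n^{4H-3})$, where
\begin{equation}\label{var}
\sigma_1^2=\sigma_1^2(\theta)=\frac{\theta^2\sigma_B^2}{4H^2a^2},\qquad
\sigma_B^2=2\sum_{j\in\mathbb Z}\rho(jh)^2 .
\end{equation}
Recent bounds for high frequency data are in \cite{Dou,EC}. For $H\ge\frac34$ the series in \eqref{var} diverges.

These results do not say whether the moment estimator is the right one to use. For an exactly equidistant record it is not efficient: likelihood theory for Gaussian sequences \cite{CGLL,TYZ} leads to a smaller variance, and the value $\frac34$ plays no role there. But the likelihood depends on the sampling times, whereas \eqref{est} does not. Our first aim is to show that both the constant $\sigma_1^2$ and the restriction $H<\frac34$ become limits on \emph{every} estimator once a small proportion of the steps cannot be trusted.

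A \emph{design} is a sequence of integers $\bk=(1\le k_1<\dots<k_n)$. We observe
\[
x_j=X_{k_jh},\qquad j=1,\dots,n .
\]
The step $h$ and the order of the observations are known, but $\bk$ is not. An index $j<n$ with $k_{j+1}-k_j>1$ is called a \emph{gap}. Let $\K_n$ be the set of all designs. Let $\K_n(q,L)$ be the set of those with at most $q$ gaps and with $k_{j+1}-k_j\le L$ for all $j<n$, where $L=\infty$ is allowed. The starting index $k_1$ is unrestricted. Below, $\inf_T$ is taken over all measurable functions of $(x_1,\dots,x_n)$.

\begin{theorem}\label{th1}
Let $H$ and $\sigma$ be known. Fix $h>0$, $\varepsilon\in(0,1]$ and a compact interval $\Theta\subset(0,\infty)$ with nonempty interior.
\begin{itemize}
\item[(i)] Let $H\in(0,\frac34)$, and let $\tilde\theta_n$ be the point of $\Theta$ closest to $\hat\theta_n$. Then
\begin{gather}
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta,\ \bk\in\K_n}\frac{n}{\sigma_1^2(\theta)}\,\E_{\theta,\bk}(\tilde\theta_n-\theta)^2\le1,\label{upper}\\
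\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{\theta\in\Theta,\ \bk\in\K_n(\varepsilon n,L)}\frac{n}{\sigma_1^2(\theta)}\,\E_{\theta,\bk}(T-\theta)^2=1.\label{lower}
\end{gather}
\item[(ii)] Let $H\in[\frac34,1)$. Then for every $M>0$,
\begin{equation}\label{imposs}
\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{\theta\in\Theta,\ \bk\in\K_n(\varepsilon n,L)}P_{\theta,\bk}\big(\sqrt n\,|T-\theta|>M\big)=1 .
\end{equation}
\end{itemize}
In particular, \eqref{lower} and \eqref{imposs} hold with $L=\infty$ in place of the outer limit.
\end{theorem}

The answer does not depend on $\varepsilon$, and the next proposition shows that it jumps at $\varepsilon=0$. Let $\varphi_\theta$ be the spectral density of the sequence with covariances $\rho(jh)$. Its Fisher information per observation is
$I(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}(\partial_\theta\log\varphi_\theta)^2\,\dif\lambda$.

\begin{proposition}\label{few}
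Let $H\in(0,1)$ and $\sigma$ be known, and let $\theta_0>0$. Then $1/I(\theta_0)<\sigma_1^2(\theta_0)\le\infty$. If $q_n=o(\sqrt n)$, then for every $\delta>0$ there are a neighbourhood $\Theta$ of $\theta_0$ and estimators $T_n$ such that
\[
\limsup_{n\to\infty}\sup_{\theta\in\Theta,\ \bk\in\K_n(q_n,\infty)}n\,\E_{\theta,\bk}(T_n-\theta)^2\le\frac1{I(\theta_0)}+\delta .
\]
\end{proposition}

\begin{remark}
The lower bounds use few gaps, but their total length is not a small fraction of the record. The bound $L$ that is needed comes from a density argument, and we have no estimate for it. We do not determine the minimax rate in case (ii), nor the minimax risk when the number of gaps is between the orders $\sqrt n$ and $n$.
\end{remark}

Our second aim concerns the problem of \cite{HH}, in which $\vartheta=(\theta,H,\sigma)$ is entirely unknown. We find that the rate $\sqrt n$ survives only for functions of the stationary variance.

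\begin{theorem}\label{th2}
Let $\Theta\subset(0,\infty)\times(0,1)\times(0,\infty)$ be a compact neighbourhood of $\vartheta_0=(\theta_0,H_0,\sigma_0)$, and let $\psi$ be a real $C^1$ function of $\vartheta$. Assume either that $\nabla\psi(\vartheta_0)$ is not a multiple of $\nabla a(\vartheta_0)$, or that $H_0\ge\frac34$ and $\nabla\psi(\vartheta_0)\ne0$. Then for all $h,\varepsilon,M>0$,
\begin{equation}\label{imposs2}
\lim_{L\to\infty}\liminf_{n\to\infty}\ \inf_T\sup_{\vartheta\in\Theta,\ \bk\in\K_n(\varepsilon n,L)}P_{\vartheta,\bk}\big(\sqrt n\,|T-\psi(\vartheta)|>M\big)=1 .
\end{equation}
This applies to each of $\psi=\theta$, $\psi=H$ and $\psi=\sigma$. On the other hand, if $H<\frac34$ on $\Theta$, then $n\,\E_{\vartheta,\bk}(B_n-a)^2$ is bounded uniformly in $n$, $\vartheta\in\Theta$ and $\bk\in\K_n$.
\end{theorem}

Finally, we replace $B^H$ in \eqref{fou} by a general Gaussian noise $G$. We use the condition of \cite{CZ,TLYYC} in integrated form.

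\begin{hyp}\label{hyp}
The process $G$ is continuous, centered and Gaussian, and for some $H\in(0,1)$,
\[
\E[G_sG_t]-\E[B^H_sB^H_t]=\int_0^s\!\!\int_0^t\Psi(x,y)\,\dif y\,\dif x,\qquad |\Psi(x,y)|\le C(xy)^{H-1}.
\]
\end{hyp}

This covers fBm, the sub-fractional and the generalized fractional Brownian motions and, up to a normalizing constant, the bi-fractional and sub-bifractional Brownian motions.

\begin{theorem}\label{th3}
If the driving noise satisfies Hypothesis~\ref{hyp}, then Theorem~\ref{th1} remains true, even when the law of the noise is known. Suppose further that $H<\frac34$, fix $\theta$, and put
$s_n^2(\bk)=\frac{\theta^2}{4H^2a^2}\,n\operatorname{Var}_{\theta,\bk}(B_n)$.
Then $\sup_{\bk\in\K_n}s_n^2(\bk)\le\sigma_1^2+o(1)$, and for all large $n$,
\begin{equation}\label{BE}
\sup_{\bk\in\K_n}d_{Kol}\Big(\sqrt n(\hat\theta_n-\theta),\,N\big(0,s_n^2(\bk)\big)\Big)
\le\frac{C}{\sqrt n}\bigg[\Big(\sum_{j=1}^nj^{3H-3}\Big)^2+\sum_{j=1}^nj^{2H-2}\bigg].
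\end{equation}
For fBm the last sum can be omitted.
\end{theorem}

The right side of \eqref{BE} tends to zero. Hence confidence intervals computed from $\sigma_1^2$ remain asymptotically conservative, whatever the gaps are.

We now describe the closest earlier work and the method. For Markov processes, estimation from randomly spaced observations is studied in \cite{AM,DG}, and \cite{AM} measures the cost of not observing independent sampling intervals. Those arguments rest on the Markov property. For a regularly sampled Gaussian sequence, the sample variance is known to be efficient when the spectral density is completely unknown \cite{HI}, and in autoregressive models \cite{KT}. The autoregressive case underlies our proof for $H=\frac12$. For $H\neq\frac12$ neither result applies, since the covariance function is known up to one parameter and is not autoregressive.

We show that rare gaps can imitate an \emph{arbitrary} infinitesimal change of the correlations. As in \cite{KW}, we randomize the incidental parameters and obtain a mixture model, to which we apply the projection of scores \cite[Chapter 25]{vdV}. A function that is orthogonal to all scores of the design gives an analytic relation between the values $\rho((k_i-k_j)h)$. Proposition~\ref{indep} shows that there is no such relation. The idea of deriving analytic independence from a nonzero Stokes jump is due to Rolin, Sanz and Sch\"afke \cite{RSS}, in a different context; we give a direct proof for $\rho$. The upper bounds are more routine and adapt arguments of \cite{BBNP,TLYYC}.

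Section~\ref{sec2} collects the facts that we use. Theorem~\ref{th1} is proved in Section~\ref{sec3}, and Theorems~\ref{th2} and~\ref{th3} in Section~\ref{sec4}. Two technical lemmas and the proof of Proposition~\ref{few} are in the Appendix.

\section{Preliminaries}\label{sec2}

For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm. Inequalities between symmetric matrices are in the sense of quadratic forms. Constants $C$ may change from line to line. They are locally uniform in $\vartheta$ and do not depend on $n$ or $\bk$.

The stationary solution $Y$ driven by fBm has the covariance (see \cite{CKM})
\begin{equation}\label{spec}
\rho(t)=\int_\R e^{i\lambda t}f(\lambda)\,\dif\lambda,\qquad
f(\lambda)=\sigma^2c_H\frac{|\lambda|^{1-2H}}{\theta^2+\lambda^2},\qquad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}.
\end{equation}
For $H\ne\frac12$ we have $\rho(t)\sim\sigma^2H(2H-1)\theta^{-2}t^{2H-2}$ as $t\to\infty$ \cite[Theorem 2.3]{CKM}. Thus $\sigma_B^2=\infty$ exactly when $H\ge\frac34$, and we then read $1/\sigma_B^2$ as $0$. By \eqref{spec}, $\rho(t)=\sigma^2c_H\theta^{-2H}r(\theta t)$, where
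\begin{equation}\label{A}
r(t)=A(t)+\overline{A(t)},\qquad A(z)=\int_0^\infty e^{i\lambda z}\frac{\lambda^{1-2H}}{1+\lambda^2}\,\dif\lambda\quad(\operatorname{Im}z\ge0).
\end{equation}
For $z=t>0$ we can move the path of integration to the ray $\arg\lambda=\frac\pi4$, on which $|1+\lambda^2|\ge1$ and $|e^{i\lambda t}|=e^{-|\lambda|t/\sqrt2}$. This gives
\begin{equation}\label{decay}
|\rho(t)|\le C(1+t)^{2H-2},\qquad|\rho'(t)|\le Ct^{2H-3},\qquad t>0 .
\end{equation}

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. For $0<\Lambda\le2\pi/h$ put $f^\lo(\lambda)=\chi(\lambda/\Lambda)f(\lambda)$ and $f^\hi=f-f^\lo$. Let $\rho^\lo,\rho^\hi$ be the corresponding covariance functions. Two integrations by parts give
\begin{equation}\label{hi}
|\rho^\hi(t)|+|\nabla_\vartheta\rho^\hi(t)|\le C_\Lambda t^{-2}.
\end{equation}
For distinct integers $k_j$, the functions $e^{i\lambda k_jh}$ are orthogonal on $[2\pi/h,4\pi/h]$, where $f^\hi=f>0$. Hence there is $c_0>0$, independent of $\Lambda$, $n$ and $\bk$, such that
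\begin{equation}\label{c0}
\big(\rho((k_i-k_j)h)\big)_{i,j}\ \ge\ \big(\rho^\hi((k_i-k_j)h)\big)_{i,j}\ \ge\ c_0I .
\end{equation}

\begin{lemma}\label{compare}
Under Hypothesis~\ref{hyp}, and in particular for \eqref{fou},
\begin{equation}\label{cmp}
|\E[X_sX_t]-\rho(t-s)|\le C(st)^{H-1},\qquad s,t\ge h .
\end{equation}
For every design $\bk$, the law of $(X_{(k_j+l)h})_{j\le n}$ converges in total variation to that of $(Y_{k_jh})_{j\le n}$ as $l\to\infty$.
\end{lemma}

\begin{proof}
For fBm, $X_t=Y_t-e^{-\theta t}Y_0$, and \eqref{cmp} follows from \eqref{decay}. A general noise adds
$\sigma^2\int_0^s\int_0^te^{-\theta(s-x)-\theta(t-y)}\Psi(x,y)\,\dif y\,\dif x$
to the covariance, and $\int_0^te^{-\theta(t-y)}y^{H-1}\dif y\le Ct^{H-1}$. The second assertion holds because the covariance matrices converge and the limit is invertible by \eqref{c0}.
\end{proof}

Let $\gamma_\Sigma$ be the density of $N(0,\Sigma)$. A dot denotes the derivative with respect to a real parameter $u$. The Fisher information of a smooth family $\gamma_{\Sigma_u}$ is $\mathcal I(\Sigma_u,\dot\Sigma_u)$, where
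\[
\mathcal I(\Sigma,B)=\tfrac12\tr\big[(\Sigma^{-1}B)^2\big].
\]
Consider a smooth finite mixture $p_u=\sum_\omega p_{u,\omega}$, with $p_{u,\omega}=\pi_u(\omega)\gamma_{\Sigma_u(\omega)}$ and positive weights. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dom}
\dot p_u^2/p_u\le\sum_\omega\dot p_{u,\omega}^2/p_{u,\omega}.
\end{equation}
By dominated convergence, the information $i(u)=\int\dot p_u^2/p_u$ is therefore a continuous function of the weights, the covariance matrices and their first derivatives. We also have
\begin{equation}\label{dual}
\sqrt{i(u)}=\sup\big\{\partial_u\E_u\phi:\ \phi\text{ bounded},\ \E_u\phi^2\le1\big\},\qquad
d_{TV}(p_0,p_u)\le\frac12\int_0^u\sqrt{i(s)}\,\dif s\quad(u>0).
\end{equation}
The van Trees inequality \cite{GL}, with the prior density $u_0^{-1}\cos^2(\pi u/2u_0)$, states that every estimator $T$ satisfies
\begin{equation}\label{vT}
\sup_{|u|\le u_0}\E_u(T-u)^2\ge\Big(\sup_{|u|\le u_0}i(u)+\pi^2u_0^{-2}\Big)^{-1}.
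\end{equation}

We finish with two classical uniqueness principles.

\begin{lemma}\label{uniq}
Let $x_0>0$.
\begin{itemize}
\item[(a)] A bounded holomorphic function on $\{\operatorname{Re}z>x_0\}$ that vanishes at all large integers is identically zero.
\item[(b)] Let $F$ be bounded and continuous on $\{\operatorname{Im}z\ge0,\ |z|\ge x_0\}$ and holomorphic in its interior. If $F(x)=O(e^{-cx})$ as $x\to+\infty$ for some $c>0$, then $F\equiv0$. The same holds in the lower half-plane.
\end{itemize}
\end{lemma}

\begin{proof}
The zeros of a nonzero bounded holomorphic function on a half-plane satisfy the Blaschke condition, and its boundary values satisfy $\int\log|F(x)|(1+x^2)^{-1}\dif x>-\infty$; see \cite[Chapter II]{Gar}. Since $\sum1/l=\infty$, the first fact gives (a). The second gives (b), after the conformal map $z\mapsto z+x_0^2/z$ onto the half-plane.
\end{proof}

\section{Proof of Theorem~\ref{th1}}\label{sec3}

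\subsection{Analytic independence of the dilated covariances}

\begin{proposition}\label{indep}
Let $H\ne\frac12$ and $0<w_1<\dots<w_d$. Let $\Phi$ be holomorphic near $0\in\mathbb C^d$. If
$\Phi(\rho(lw_1),\dots,\rho(lw_d))=0$ for all large integers $l$, then $\Phi$ vanishes near $0$.
\end{proposition}

\begin{proof}
After rescaling, we may replace $\rho$ by the function $r$ of \eqref{A}. For a function $g$ we write $g(zw)=(g(zw_1),\dots,g(zw_d))$.

\emph{Step 1. Two continuations of $r$.} The function $A$ is holomorphic in the upper half-plane and continuous on its closure. By the Riemann--Lebesgue lemma it tends to $0$ there as $|z|\to\infty$. Put $\zeta=e^{i\pi(1/2-H)}$. For $t>0$, integrate $e^{i\lambda t}\lambda^{1-2H}/(1+\lambda^2)$ over $\R$, using the branch $0\le\arg\lambda\le\pi$. The residue at $\lambda=i$ gives
\[
A(t)+\zeta^2\overline{A(t)}=\pi\zeta e^{-t}.
\]
Define $g_+=(1-\bar\zeta^2)A$ in the closed upper half-plane, and $g_-(z)=\overline{g_+(\bar z)}$ in the closed lower one. Since $r$ is real, we obtain for $t>0$
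\begin{equation}\label{stokes}
r(t)=g_+(t)+\pi\bar\zeta e^{-t}=g_-(t)+\pi\zeta e^{-t},\qquad
g_-(t)-g_+(t)=\kappa e^{-t},
\end{equation}
where $\kappa=-2\pi i\cos(\pi H)\neq0$.

The function $g_+(z)+\pi\bar\zeta e^{-z}$ is holomorphic in the first quadrant and real on the positive axis. By Schwarz reflection, $r$ extends holomorphically to $\{\operatorname{Re}z>0\}$, and the extension tends to $0$ uniformly as $\operatorname{Re}z\to\infty$. Lemma~\ref{uniq}(a), applied to $\Phi(r(zw))$, shows that $\Phi(r(xw))=0$ for all large real $x$.

\emph{Step 2. Exponentially small relations are exact.} Let $\mathcal Z$ be the set of holomorphic germs $F$ at $0\in\mathbb C^d$ such that $F(r(xw))=O(e^{-cx})$ as $x\to+\infty$ for some $c>0$. By Step~1, $\Phi\in\mathcal Z$. By \eqref{stokes}, the set $\mathcal Z$ is unchanged if $r$ is replaced by $g_+$ or by $g_-$ in its definition.

Suppose that $F\in\mathcal Z$ is holomorphic in the polydisc of radius $R$. Choose $x_0$ so that all coordinates of $g_\pm(zw)$ have modulus at most $R/2$ for $|z|\ge x_0$ in the respective half-planes. Lemma~\ref{uniq}(b) gives
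\begin{equation}\label{exact}
F(g_+(xw))=F(g_-(xw))=0,\qquad x\ge x_0 .
\end{equation}
Note that $x_0$ depends on $F$ only through $R$.

\emph{Step 3. The set $\mathcal Z$ is stable under differentiation.} We use induction on $p$. Assume that $\mathcal Z$ is stable under $\partial_1,\dots,\partial_{p-1}$, which is an empty assumption for $p=1$. Let $F\in\mathcal Z$. All derivatives of $F$ in the first $p-1$ variables belong to $\mathcal Z$ and are holomorphic in the same polydisc, so they satisfy \eqref{exact} with the same $x_0$. Hence both equalities in \eqref{exact} remain true when the first $p-1$ arguments are replaced by arbitrary points of the disc of radius $R$. With $y=g_+(xw)$, this and \eqref{stokes} give
\begin{align*}
0&=F\big(y+\kappa(0,\dots,0,e^{-xw_p},\dots,e^{-xw_d})\big)-F(y)\\
&=\kappa e^{-xw_p}\,\partial_pF(y)+O\big(e^{-xw_{p+1}}+e^{-2xw_p}\big),
\end{align*}
where $w_{d+1}=\infty$. Since $\kappa\ne0$ and $w_{p+1}>w_p$, the function $\partial_pF(g_+(xw))$ is exponentially small. Thus $\partial_pF\in\mathcal Z$, which completes the induction.

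Every element of $\mathcal Z$ vanishes at the origin. So all derivatives of $\Phi$ vanish there.
\end{proof}

\subsection{The information in one block}\label{sub32}

In this subsection and the next, we fix $\vartheta_0$ and $v\in\R^3$ and put $\vartheta_u=\vartheta_0+uv$. We assume that
\begin{equation}\label{dir}
H_0\ne\tfrac12,\quad\text{or the $H$-coordinate of $v$ is zero.}
\end{equation}
Write $\dot a=v\cdot\nabla a(\vartheta_0)$ and
\[
I_*=\dot a^2/\sigma_B^2(\vartheta_0).
\]
In this subsection, quantities without the index $u$ are taken at $u=0$.

Let $m\ge2$. A \emph{pattern} is a sequence of integers $\omega=(0=\omega(1)<\dots<\omega(m))$. The regular pattern is $\omega^0=(0,1,\dots,m-1)$. Let $\Sigma_u(\omega)$ be the covariance matrix of $(Y_{\omega(i)h})_{i\le m}$ under $\vartheta_u$. We use the same notation for real dilations $s\omega$. Put $S=\Sigma(\omega^0)$ and $\gamma_\omega=\gamma_{\Sigma(\omega)}$.

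If $H_0\ne\frac12$, let $\mathcal T$ be the space of all symmetric $m\times m$ matrices with zero diagonal. If $H_0=\frac12$, then $S=(a\varrho^{|i-j|})$ with $\varrho=e^{-\theta_0h}$, and we let $\mathcal T$ be the line spanned by $\partial_\varrho(a\varrho^{|i-j|})$. Define
\[
J_m=\inf\big\{\mathcal I(S,B):\ B\in\dot\Sigma(\omega^0)+\mathcal T\big\}.
\]
Lemma~\ref{Jm} shows that $\limsup_{m\to\infty}J_m/m\le I_*$.

\begin{proposition}\label{block}
For all $\alpha,\delta>0$ there are a finite set $\mathcal F\ni\omega^0$ of patterns, a probability $\pi>0$ on $\mathcal F$ with $\pi(\omega^0)\ge1-\alpha$, and a function $c$ on $\mathcal F$ with $\sum c(\omega)=0$, such that the Fisher information at $u=0$ of
\[
\sum_{\omega\in\mathcal F}\big(\pi(\omega)+uc(\omega)\big)\gamma_{\Sigma_u(\omega)}
\]
is less than $J_m+\delta$.
\end{proposition}

\begin{proof}
By \eqref{c0} and the bound $|\dot\rho|\le\int|\dot f|$, there is $C_m$ with $\mathcal I(\Sigma(\omega),\dot\Sigma(\omega))\le C_m$ for all patterns. Decrease $\alpha$ so that $\alpha\le\frac12$ and $\alpha C_m<\delta$. We first take a probability $\pi$ that charges \emph{all} patterns and has $\pi(\omega^0)=1-\alpha$.

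\emph{Step 1. The efficient score.} Put $p=\sum\pi(\omega)\gamma_\omega$ and $\ell=\sum\pi(\omega)\dot\gamma_\omega/p$. As in \eqref{dom}, $\ell\in L^2(p)$. Let $\mathcal N\subset L^2(p)$ be the closed span of the bounded functions $(\gamma_\omega-\gamma_{\omega^0})/p$. Let $\xi$ be the projection of $\ell$ onto $\mathcal N^\perp$, and consider
\[
\Phi(\Sigma)=\int\xi\,\gamma_\Sigma\qquad\text{on the open set}\qquad
\mathcal D=\bigcup_\omega\{\Sigma:\ 0<\Sigma<2\Sigma(\omega)\}.
\]
We have $\xi\in L^2(\gamma_\omega)$ for every $\omega$, and $\int\gamma_\Sigma^2/\gamma_\omega<\infty$ when $0<\Sigma<2\Sigma(\omega)$. So the integral converges absolutely on $\mathcal D$. Up to the normalizing factor it is a Laplace transform in $\Sigma^{-1}$. Hence $\Phi$ is real analytic on $\mathcal D$ and can be differentiated under the integral sign. Since $\xi\perp\mathcal N$,
\begin{equation}\label{const}
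\Phi(\Sigma(\omega))=\Phi(S)\qquad\text{for every pattern }\omega .
\end{equation}

\emph{Step 2. A path from $S$ to $aI$ inside $\mathcal D$.} The covariance function $t\mapsto\rho(st)$ has the spectral density
$f_s(\lambda)=\sigma^2c_Hs^{2H}|\lambda|^{1-2H}/(s^2\theta^2+\lambda^2)$.
For an integer $l\ge1$ and $l\le s\le l+1$, we have
\[
f_s\le(s/l)^{2H}f_l,\qquad f_s\le\big((l+1)/s\big)^{2-2H}f_{l+1}.
\]
One of the ratios $s/l$ and $(l+1)/s$ is at most $\sqrt2$, and both exponents are less than $2$. Thus $\Sigma(s\omega^0)<2\Sigma(l\omega^0)$ or $\Sigma(s\omega^0)<2\Sigma((l+1)\omega^0)$. Moreover $\Sigma(s\omega^0)\to aI$ as $s\to\infty$, so $aI\in\mathcal D$. The path $\Sigma(s\omega^0)$, $1\le s\le\infty$, therefore joins $S$ to $aI$ in $\mathcal D\cap\mathcal A$, where $\mathcal A$ is the affine space of symmetric matrices whose diagonal entries equal $a$.

\emph{Step 3. The differential $\dif\Phi_S$ vanishes on $\mathcal T$.} Let $H_0\ne\frac12$. For the pattern $\omega^*(i)=2^{i-1}-1$, the $d=\binom m2$ differences $\omega^*(j)-\omega^*(i)$, $i<j$, are distinct. Near $aI$, the restriction of $\Phi-\Phi(S)$ to $\mathcal A$ is a convergent power series in the $d$ entries above the diagonal. By \eqref{const}, it vanishes at $\Sigma(l\omega^*)$ for all large integers $l$. Proposition~\ref{indep} shows that the series is zero. By analytic continuation along the path of Step~2, $\Phi$ is constant on a neighbourhood of $S$ in $\mathcal A$. This proves the claim.

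Let $H_0=\frac12$. By Step~2, $x\mapsto\Phi\big((ax^{|i-j|})\big)$ is analytic on a neighbourhood of $[0,\varrho]$. By \eqref{const}, it takes the same value at all the points $\varrho^l$, $l\ge1$. So it is constant, and the claim follows again.

\emph{Step 4. The norm of $\xi$.} For every $B\in\dot\Sigma(\omega^0)+\mathcal T$, Step~3 and the Cauchy--Schwarz inequality give
\[
\int\xi\,\dot\gamma_{\omega^0}=\dif\Phi_S(B)\le\|\xi\|_{L^2(\gamma_{\omega^0})}\sqrt{\mathcal I(S,B)} .
\]
For the other patterns we use $\int\xi\dot\gamma_\omega\le\|\xi\|_{L^2(\gamma_\omega)}\sqrt{C_m}$. Taking the infimum over $B$ and summing, we get
\[
\|\xi\|_{L^2(p)}^2=\langle\xi,\ell\rangle_{L^2(p)}=\sum_\omega\pi(\omega)\int\xi\,\dot\gamma_\omega
\le\|\xi\|_{L^2(p)}\sqrt{(1-\alpha)J_m+\alpha C_m}.
\]
Thus $\|\xi\|^2_{L^2(p)}<J_m+\delta$. By the definition of $\mathcal N$, there is a finitely supported $c$ with $\sum c(\omega)=0$ such that
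\begin{equation}\label{finite}
\int\frac{\big(\sum_\omega[\pi(\omega)\dot\gamma_\omega+c(\omega)\gamma_\omega]\big)^2}{\sum_\omega\pi(\omega)\gamma_\omega}<J_m+\delta .
\end{equation}
Finally, take a finite set $\mathcal F$ containing $\omega^0$ and the support of $c$, and move the mass of $\pi$ outside $\mathcal F$ to $\omega^0$. As $\mathcal F$ increases to the set of all patterns, the modified integrand in \eqref{finite} converges pointwise to the original one. By \eqref{dom}, it is dominated by the integrable function
$\sum_\omega\big[4\pi(\omega)\dot\gamma_\omega^2/\gamma_\omega+2c(\omega)^2\gamma_\omega/\pi(\omega)\big]$.
So \eqref{finite} persists for a large finite $\mathcal F$.
\end{proof}

\subsection{The information in a record with bounded gaps}

We now join many blocks. They remain dependent, because the distance between neighbouring blocks does not grow with $n$. We show that this dependence carries little information.

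\begin{proposition}\label{record}
Assume \eqref{dir}, and let $\varepsilon,\delta>0$. There are $L<\infty$ and $u_0,c_1>0$ with the following property. For all large $n$ there is a smooth family of positive probabilities $\Pi_{n,u}$, $|u|\le u_0$, on a finite set of designs such that:
\begin{itemize}
\item[(a)] $\Pi_{n,u}\big(\K_n(\varepsilon n,L)\big)\ge1-e^{-c_1n}$;
\item[(b)] if $\bk\sim\Pi_{n,u}$ is independent of $Y$, and $Y$ has the parameter $\vartheta_u$, then the law $Q_{n,u}$ of $(Y_{k_jh})_{j\le n}$ has Fisher information $I_n(u)\le n(I_*+\delta)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1. The random design.} By Lemma~\ref{Jm} and Proposition~\ref{block} with $\alpha=\varepsilon/12$, we can choose $m\ge4/\varepsilon$ and $(\mathcal F,\pi,c)$ such that the information in one block is less than $m(I_*+\delta/2)$. Take $u_0$ so small that $\pi_u=\pi+uc$ satisfies $\pi_u\ge\pi/2$ and $\pi_u(\omega^0)\ge1-2\alpha$ for $|u|\le u_0$. In the rest of the proof, constants may depend on these choices.

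Let $L\ge2\max_{\omega\in\mathcal F}\omega(m)$ be an integer, and let $N=\lceil n/m\rceil$. Draw independent patterns $\bo=(\omega_1,\dots,\omega_N)$ from $\pi_u$. Block $b$ consists of the integers $bL+\omega_b(i)$, $i\le m$. The first $n$ of these $Nm$ integers form $\bk$.

All steps of $\bk$ are at most $L$. By Hoeffding's inequality, at most $3\alpha N$ patterns differ from $\omega^0$, except with probability $e^{-2\alpha^2N}$. In that case the number of gaps is at most $N+3\alpha mN\le\varepsilon mN/2\le\varepsilon n$ for $n\ge m$. This proves (a).

\emph{Step 2. A decomposition.} Given $\bo$, the covariance matrix of the $Nm$ values of $Y$ is $\Sigma^\lo+\Sigma^\hi$, corresponding to $\rho=\rho^\lo+\rho^\hi$. Let $O$ be the matrix obtained from $\Sigma^\hi$ by replacing its diagonal blocks $\Sigma_u^\hi(\omega_b)$ by zero. By \eqref{hi} and Schur's test,
\begin{equation}\label{O}
\|O\|+\|\dot O\|\le C_\Lambda L^{-2}.
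\end{equation}
Let $0<\eta\le c_0/4$, and let $L$ be so large that $\|O\|\le\eta$. We realize the $Nm$ values as $U+W$, where, given $\bo$, the vectors $U_1,\dots,U_N\in\R^m$ and $W\in\R^{Nm}$ are independent centered Gaussian vectors with
\[
\operatorname{Cov}(U_b)=\Sigma_u^\hi(\omega_b)-2\eta I,\qquad
\operatorname{Cov}(W)=\Gamma(\bo):=2\eta I+\Sigma^\lo+O\ \ge\ \eta I+\Sigma^\lo .
\]
The first matrix is at least $c_0I/2$ by \eqref{c0}.

The score of $(\bo,U,W)$ is $\sum_b\ell_b+\ell_W$. Here $\ell_b$ is the score of the pair $(\omega_b,U_b)$, and $\ell_W$ is the conditional score of $W$ given $\bo$. The pairs are independent and identically distributed, and $\E\ell_b^2\le K$ with $K$ independent of $u,\eta,\Lambda,L$. Write
\[
\ell_b=\bar\ell_b+e_b,\qquad\bar\ell_b=\E[\ell_b\mid U_b].
\]
Let $\phi=\phi(U+W)$ be bounded, with $\E\phi^2\le1$. Then
\begin{equation}\label{three}
\partial_u\E_u\phi=\E\Big[\phi\sum_b\bar\ell_b\Big]+\E[\phi\,\ell_W]+\E\Big[\phi\sum_be_b\Big]=:T_1+T_2+T_3 .
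\end{equation}

\emph{Step 3. The term $T_1$.} The number $\E\bar\ell_b^2$ is the Fisher information of the law of $U_b$, which is a finite Gaussian mixture. As $(u,\eta,\Lambda)\to0$, its weights, its covariance matrices and their derivatives converge to those of Proposition~\ref{block} at $u=0$. By the continuity noted after \eqref{dom}, we can fix $u_0$ and $\eta$ so that, for all small $\Lambda$ and all $|u|\le u_0$,
\begin{equation}\label{T1}
T_1\le\sqrt{Nm(I_*+\delta/2)} .
\end{equation}

\emph{Step 4. The term $T_2$.} Let $\Sigma_2$ be the covariance matrix, at the same times, associated with the spectral density $(\dot f/f)^2f^\lo$. The matrix
$\left(\begin{smallmatrix}\Sigma^\lo&\dot\Sigma^\lo\\ \dot\Sigma^\lo&\Sigma_2\end{smallmatrix}\right)$
is a Gram matrix in $L^2(f^\lo)$. It remains nonnegative when $\Sigma^\lo$ is replaced by the larger matrix $\Gamma$. Hence $\dot\Sigma^\lo\Gamma^{-1}\dot\Sigma^\lo\le\Sigma_2$, and
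$\tr[(\Gamma^{-1}\dot\Sigma^\lo)^2]\le\eta^{-1}\tr\Sigma_2$. Together with \eqref{O}, this gives
\begin{equation}\label{T2}
T_2\le\max_{\bo}\big\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\big\|_{HS}
\le\sqrt{Nm}\,\bigg[\Big(\frac1\eta\int_{-\Lambda}^{\Lambda}\frac{\dot f^2}{f}\,\dif\lambda\Big)^{1/2}+\frac{C_\Lambda}{\eta L^2}\bigg].
\end{equation}
The integral tends to $0$ with $\Lambda$, uniformly in $u$, because $|\dot f/f|\le C(1+|\log|\lambda||)$.

\emph{Step 5. The term $T_3$.} Put $\bar\phi(\bo,U)=\int\phi(U+w)\gamma_{\Gamma(\bo)}(w)\,\dif w$. Let $\bo^b$ be $\bo$ with its $b$-th pattern replaced by $\omega^0$. The variable $\bar\phi(\bo^b,U)$ depends only on $U$ and $(\omega_{b'})_{b'\ne b}$, and $e_b$ has conditional mean zero given these. Therefore
\begin{equation}\label{T3a}
T_3=\sum_b\E\Big[e_b\big(\bar\phi(\bo,U)-\bar\phi(\bo^b,U)\big)\Big].
\end{equation}

The matrix $\Gamma(\bo^b)-\Gamma(\bo)$ is supported on the rows and columns of block $b$. Let $V$ be the matrix whose $b$-th block column is that of $\Gamma(\bo^b)-\Gamma(\bo)$, with the diagonal block halved. If $E_b$ is the coordinate projection onto block $b$, then
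\[
\Gamma(\bo^b)=\Gamma(\bo)+VE_b+E_bV^\top .
\]
The entries of the diagonal blocks of $V$ are bounded by $\rho^\lo(0)$. Outside the diagonal blocks, the entries of $\Gamma$ are values of $\rho$. So by \eqref{decay}, the entries of the block $(b',b)$ of $V$ are bounded by $C(L|b-b'|)^{2H-3}$. This is summable in $b'$, and Schur's test gives
\[
\|V\|\le\tau:=m\rho^\lo(0)+C/L .
\]
If $8m\tau^2\le\eta^2$, Lemma~\ref{bessel} applies for each fixed $(\bo,U)$ and yields
\[
\sum_b\big(\bar\phi(\bo,U)-\bar\phi(\bo^b,U)\big)^2\le8m(\tau/\eta)^2\,\E[\phi^2\mid\bo,U].
\]
By \eqref{T3a} and the Cauchy--Schwarz inequality,
\begin{equation}\label{T3}
T_3\le\sqrt{8KNm}\ \tau/\eta .
\end{equation}

Recall that $\eta$ is fixed. Choosing first $\Lambda$ small and then $L$ large, we make the bounds \eqref{T2} and \eqref{T3} arbitrarily small multiples of $\sqrt{Nm}$, uniformly in $N$ and $|u|\le u_0$. Since $Nm/n\to1$, assertion (b) follows from \eqref{dual}, \eqref{three} and \eqref{T1}.
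\end{proof}

\subsection{The minimax bounds}\label{sub34}

\noindent\textbf{Proof of Theorem~\ref{th1}.}
\emph{The upper bound.} Let $H<\frac34$, and let $\Sigma$ be the covariance matrix of $(x_1,\dots,x_n)$. Put $d_n=\sum_{j\le n}j^{2H-2}$, so that $d_n=o(\sqrt n)$. For fixed $i$ the integers $k_j-k_i$ are distinct, whence
\[
2\sum_{i,j=1}^n\rho((k_j-k_i)h)^2\le n\sigma_B^2 .
\]
Since $k_j\ge j$, the estimate \eqref{cmp} gives
\begin{equation}\label{mom}
|\E B_n-a|\le\frac{Cd_n}n,\qquad
\sqrt{n\operatorname{Var}(B_n)}=\sqrt{2/n}\,\|\Sigma\|_{HS}\le\sigma_B+\frac{Cd_n}{\sqrt n}.
\end{equation}
By hypercontractivity, $\E(B_n-a)^4\le Cn^{-2}$. The estimator $\tilde\theta_n$ is obtained by projecting $B_n$ onto $a(\Theta)$ and applying the inverse of $\theta\mapsto a$. As $\partial_\theta a=-2Ha/\theta$, Taylor's formula gives
\[
|\tilde\theta_n-\theta|\le\frac\theta{2Ha}|B_n-a|+C(B_n-a)^2 .
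\]
These estimates are uniform in $\theta\in\Theta$ and $\bk\in\K_n$, and they prove \eqref{upper}.

\emph{Reduction to the stationary process.} In \eqref{lower} we may assume that $T$ takes its values in $\Theta$. Then the losses in \eqref{lower} and \eqref{imposs} are bounded for each $n$. The class $\K_n(\varepsilon n,L)$ is stable under shifts to the right. By Lemma~\ref{compare}, the maximal risk of $T$ for the process $X$ is at least its maximal risk for $Y$. So it suffices to prove the lower bounds for $Y$.

Take $\theta_0$ in the interior of $\Theta$ and $v=(1,0,0)$. Then \eqref{dir} holds and $I_*=1/\sigma_1^2(\theta_0)$. Apply Proposition~\ref{record} with some $\delta>0$, and decrease $u_0$ so that $[\theta_0-u_0,\theta_0+u_0]\subset\Theta$.

\emph{The lower bound in (i).} By \eqref{decay}, $\sigma_1^2$ is continuous, so we may also assume that $\sigma_1^2\le(1+\delta)\sigma_1^2(\theta_0)$ on this interval. By \eqref{vT} and Proposition~\ref{record}(b),
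\[
\sup_{|u|\le u_0}\int(T-\theta_0-u)^2\,\dif Q_{n,u}\ge\frac1{n(I_*+\delta)+\pi^2u_0^{-2}} .
\]
By Proposition~\ref{record}(a), the designs outside $\K_n(\varepsilon n,L)$ contribute at most $Ce^{-c_1n}$ to the left side. For this $L$, the limit inferior in \eqref{lower} is therefore at least
$[(1+\delta)(1+\delta\sigma_1^2(\theta_0))]^{-1}$.
It is nondecreasing in $L$, and it is at most $1$ by \eqref{upper}. Letting $\delta\to0$ proves \eqref{lower}.

\emph{The lower bound in (ii).} Now $I_*=0$. Fix an integer $J$ and put $u_i=3Mi/\sqrt n$ for $1\le i\le J$. The events
$\mathcal E_i=\{\sqrt n\,|T-\theta_0-u_i|\le M\}$
are disjoint, so one of them has $Q_{n,0}(\mathcal E_i)\le1/J$. By \eqref{dual} and Proposition~\ref{record}(b), for large $n$,
\[
Q_{n,u_i}(\mathcal E_i)\le\frac1J+\frac32MJ\sqrt\delta .
\]
By Proposition~\ref{record}(a), the limit inferior in \eqref{imposs} is at least $1-\frac1J-\frac32MJ\sqrt\delta$. Let $\delta\to0$ and then $J\to\infty$. \hfill$\Box$

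\section{Proof of Theorem~\ref{th2} and Theorem~\ref{th3}}\label{sec4}

\subsection{All parameters unknown}

\noindent\textbf{Proof of Theorem~\ref{th2}.}
Suppose that $\nabla\psi(\vartheta_0)$ is not a multiple of $\nabla a(\vartheta_0)$. Since $\nabla a\neq0$, this condition is open. Moving $\vartheta_0$ slightly inside $\Theta$, we may assume that $H_0\ne\frac12$. Choose $v$ with $v\cdot\nabla a(\vartheta_0)=0$ and $v\cdot\nabla\psi(\vartheta_0)=1$. Under the other assumption, $\sigma_B^2(\vartheta_0)=\infty$, and we choose any $v$ with $v\cdot\nabla\psi(\vartheta_0)=1$.

In both cases \eqref{dir} holds and $I_*=0$. With $u_i=3Mi/\sqrt n$ we have $\sqrt n(\psi(\vartheta_{u_i})-\psi(\vartheta_0))\to3Mi$. Thus the events $\{\sqrt n\,|T-\psi(\vartheta_{u_i})|\le M\}$, $1\le i\le J$, are disjoint for large $n$. The proof of Theorem~\ref{th1}(ii) now gives \eqref{imposs2}.

Both $\partial_\theta a$ and $\partial_\sigma a$ are nonzero, so no coordinate vector is a multiple of $\nabla a$. This covers $\psi=\theta,H,\sigma$. The last assertion follows from \eqref{mom}, whose constants are locally uniform in $\vartheta$. \hfill$\Box$

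\subsection{General noise and the Berry--Ess\'een bound}

\noindent\textbf{Proof of Theorem~\ref{th3}.}
Subsection~\ref{sub34} uses only that $X$ is centered Gaussian and satisfies Lemma~\ref{compare}. Hence Theorem~\ref{th1} holds under Hypothesis~\ref{hyp}. The bound on $s_n^2(\bk)$ is contained in \eqref{mom}.

Diagonalizing $\Sigma$, we can write $n(B_n-\E B_n)=\sum_i\lambda_i(Z_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $\Sigma$ and the $Z_i$ are independent standard normal variables. The classical Berry--Ess\'een theorem bounds the Kolmogorov distance between the standardized sum and $N(0,1)$ by $C\tr\Sigma^3/(\tr\Sigma^2)^{3/2}$. By \eqref{cmp}, $\tr\Sigma^2\ge\sum_j\Sigma_{jj}^2\ge na^2/2$ for large $n$.

Since $|k_i-k_j|\ge|i-j|$, we get from \eqref{decay} and \eqref{cmp} that
\[
|\Sigma_{ij}|\le C(R_{ij}+y_iy_j),\qquad R_{ij}=(1+|i-j|)^{2H-2},\quad y_j=j^{H-1}.
\]
The matrix $R$ is nonnegative definite by P\'olya's criterion. The triangle inequality for the Schatten $3$-norm, followed by Young's and H\"older's inequalities, gives
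\[
\tr\Sigma^3\le C\big(\tr R^3+d_n^3\big)\le Cn\Big(\sum_{j=1}^nj^{3H-3}\Big)^2 .
\]
By \eqref{mom}, replacing $\E B_n$ by $a$ adds at most $Cd_n/\sqrt n$ to the distance. For fBm it adds at most $C/\sqrt n$, because then $|\E X_t^2-a|\le Ce^{-\theta t}$. This proves the analogue of \eqref{BE} for $\sqrt n(B_n-a)$, whose variance stays in a compact subset of $(0,\infty)$.

For $|z|\le\theta\sqrt n/2$, monotonicity of $\theta\mapsto a(\theta)$ gives
\[
\{\sqrt n(\hat\theta_n-\theta)\le z\}=\{\sqrt n(B_n-a)\ge\nu\},\qquad\nu=\sqrt n\big(a(\theta+z/\sqrt n)-a(\theta)\big).
\]
The number $\nu$ has the same sign as $a'(\theta)z$, is comparable to it, and differs from it by $O(z^2/\sqrt n)$. Replacing $\nu$ by $a'(\theta)z$ therefore changes the approximating normal probability by at most $Cz^2e^{-z^2/C}/\sqrt n$. This proves \eqref{BE} on this range of $z$. Outside the range it follows from the monotonicity of distribution functions and the normal tail bound. \hfill$\Box$

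\section{Appendix}\label{sec5}

For $H_0\ne\frac12$, the first lemma is a form of the asymptotic efficiency of the sample mean \cite{Gre}.

\begin{lemma}\label{Jm}
In the notation of Subsection~\ref{sub32}, $\limsup_{m\to\infty}J_m/m\le I_*$.
\end{lemma}

\begin{proof}
Let $H_0\ne\frac12$. Write $\circ$ for the entrywise product and $\one=(1,\dots,1)^\top$. Put $x=(S\circ S)^{-1}\one$ and $B=\dot a\,S\operatorname{diag}(x)S$. All diagonal entries of $B$ equal $\dot a$, so
\[
J_m\le\mathcal I(S,B)=\tfrac12\dot a^2\,\one^\top(S\circ S)^{-1}\one .
\]
Let $P=\big(\rho^\hi((i-j)h)^2\big)_{i,j\le m}$ and $\mu=\sum_{j\in\mathbb Z}\rho^\hi(jh)^2$, which is finite by \eqref{hi}. By \eqref{c0} and Schur's product theorem, $S\circ S\ge P\ge c_0^2I$. Also $P\one=\mu\one-y$ with $|y|^2=o(m)$. Hence
\[
\mu\,\one^\top P^{-1}\one=m+\one^\top P^{-1}y=m+o(m),
\]
and $\limsup J_m/m\le\dot a^2/(2\mu)$. By Fatou's lemma, $\liminf_{\Lambda\to0}2\mu\ge\sigma_B^2$.

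Let $H_0=\frac12$. The admissible matrices $B$ are the derivatives of $(a\varrho^{|i-j|})$ with $\dot a$ prescribed and $\dot\varrho$ arbitrary. Put $y=\dot\varrho/(1-\varrho^2)$. Factorizing the density of the autoregressive sequence, we find
\[
\mathcal I(S,B)=\frac{\dot a^2}{2a^2}+(m-1)\Big[\frac12\Big(\frac{\dot a}a-2\varrho y\Big)^2+(1-\varrho^2)y^2\Big].
\]
For $y=\varrho\dot a/(a(1+\varrho^2))$, the bracket equals $\dot a^2(1-\varrho^2)/(2a^2(1+\varrho^2))=I_*$.
\end{proof}

\begin{lemma}\label{bessel}
Let $\Gamma\ge\eta I$ and $V$ be $Nm\times Nm$ matrices, where $\|V\|\le\tau$ and $0<8m\tau^2\le\eta^2$. Let $E_1,\dots,E_N$ be the projections onto the consecutive blocks of $m$ coordinates, and put $\Gamma_b=\Gamma+VE_b+E_bV^\top$. Then for every bounded measurable $\phi$,
\[
\sum_{b=1}^N\Big(\int\phi\,\gamma_{\Gamma_b}-\int\phi\,\gamma_\Gamma\Big)^2\le\frac{8m\tau^2}{\eta^2}\int\phi^2\gamma_\Gamma .
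\]
\end{lemma}

\begin{proof}
Put
\[
A_b=\Gamma^{-1/2}(\Gamma_b-\Gamma)\Gamma^{-1/2},\qquad
D_b=\Gamma^{-1/2}\big(\tau E_b+\tau^{-1}VE_bV^\top\big)\Gamma^{-1/2}.
\]
Then $-D_b\le A_b\le D_b$, $\sum_bD_b\le(2\tau/\eta)I$ and $\tr D_b\le2m\tau/\eta$. In particular $\|A_b\|<1$. A Gaussian integration shows that the Gram matrix of the functions $\gamma_{\Gamma_b}/\gamma_\Gamma-1$ in $L^2(\gamma_\Gamma)$ has the entries
\[
M_{bb'}=\det(I-A_bA_{b'})^{-1/2}-1 .
\]
Write $A_b=D_b^{1/2}O_bD_b^{1/2}$ with $\|O_b\|\le1$, and put $Z=D_b^{1/2}D_{b'}^{1/2}$. The matrix $A_bA_{b'}$ has the same eigenvalues as $O_bZO_{b'}Z^\top$. So the sum of their moduli is at most
$x_{bb'}:=\|Z\|_{HS}^2=\tr(D_bD_{b'})$, and
\[
\sum_{b'}x_{bb'}\le4m\tau^2/\eta^2\le\tfrac12 .
\]
It follows that $|\log\det(I-A_bA_{b'})|\le2x_{bb'}$, and hence $|M_{bb'}|\le e^{x_{bb'}}-1\le2x_{bb'}$. Schur's test gives $\|M\|\le8m\tau^2/\eta^2$, which is the asserted Bessel inequality.
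\end{proof}

\noindent\textbf{Proof of Proposition~\ref{few}.}
Here a dot denotes $\partial_\theta$, and integrals are over $[-\pi,\pi]$. We have
$\varphi(\lambda)=h^{-1}\sum_{l\in\mathbb Z}f((\lambda+2\pi l)/h)$,
and therefore $0<-\dot\varphi/\varphi\le2/\theta$. Thus $0<I(\theta)<\infty$, which proves the strict inequality for $H\ge\frac34$.

For $H<\frac34$ we have $\dot a=\int\dot\varphi$ and $\sigma_B^2=4\pi\int\varphi^2$. The Cauchy--Schwarz inequality gives $\dot a^2\le I\sigma_B^2$, with equality only if $\dot\varphi=c\varphi^2$ for a constant $c\ne0$. We exclude this in each case.
\begin{itemize}
\item If $H>\frac12$, then $\varphi$ is unbounded, whereas $\dot\varphi/\varphi$ is bounded.
\item If $H=\frac12$, then $1/\varphi$ is an affine function of $\cos\lambda$ whose slope is proportional to $\theta/\sinh(\theta h)$. This slope has a nonzero derivative, so $\partial_\theta(1/\varphi)$ is not constant.
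\item If $H<\frac12$, then near $0$ both $\varphi$ and $\dot\varphi$ have the form $b_0+b_1|\lambda|^{1-2H}+O(\lambda^2)$ with $b_1\ne0$. So $\varphi^2$ contains a term $|\lambda|^{2-4H}$ that $\dot\varphi$ does not.
\end{itemize}

It remains to construct $T_n$. The increments $\Delta_j=Y_{(j+1)h}-Y_{jh}$ have the spectral density $\varphi_1=|1-e^{i\lambda}|^2\varphi$, which is bounded and almost everywhere positive. Hence there is a cosine polynomial $w=\sum_{l=0}^pw_l\cos l\lambda$ such that, at $\theta_0$, the function $w\varphi_1$ is as close as we wish in $L^2$ to $\dot\varphi/\varphi=\dot\varphi_1/\varphi_1$. Put $V_j=\sum_lw_l\Delta_j\Delta_{j+l}$ and $\mu(\theta)=\E V_0=\int w\varphi_1$. Then
\[
\dot\mu=\int w\dot\varphi_1,\qquad s^2:=\sum_{j\in\mathbb Z}\operatorname{Cov}(V_0,V_j)=4\pi\int w^2\varphi_1^2 .
\]
By \eqref{decay}, the series converges absolutely and locally uniformly in $\theta$. At $\theta_0$, the two quantities are close to $4\pi I$ and $(4\pi)^2I$. So we can choose $w$ and a compact interval $\Theta$ around $\theta_0$ such that
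\[
\max_\Theta s^2\big/\min_\Theta\dot\mu^2\le1/I(\theta_0)+\delta .
\]

Let $\bar V_n=\frac1n\sum_{j=1}^{n-p-1}\sum_lw_l(x_{j+1}-x_j)(x_{j+l+1}-x_{j+l})$. The terms whose window contains a gap contribute $O(q_n/n)$ in $L^2$. Replacing $X$ by $Y$ in the other terms costs $O(1/n)$. Thus, uniformly in $\theta$ and $\bk$,
\[
\bar V_n-\mu(\theta)=\frac1n\sum_{j\in\mathcal J}(V_j-\mu(\theta))+o(n^{-1/2})\quad\text{in }L^2,
\]
where $\mathcal J$ is a union of at most $q_n+1$ integer intervals and $|\mathcal J|=n-O(q_n+1)$. For every fixed $l$ we have $|\mathcal J\cap(\mathcal J+l)|/n\to1$. By dominated convergence, $n\E(\bar V_n-\mu(\theta))^2\to s^2$ uniformly. Define $T_n$ by projecting $\bar V_n$ onto $\mu(\Theta)$ and applying $\mu^{-1}$. Then $|T_n-\theta|\le|\bar V_n-\mu(\theta)|/\min_\Theta|\dot\mu|$, and the result follows. \hfill$\Box$

\end{document}
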